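\documentclass[12pt]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}

\title{Kolmogorov--Arnold with shared weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many channels does a convolutional network need in order to represent every continuous function with the appropriate symmetry?
Symmetrizing the Kolmogorov--Arnold (KA) theorem gives $2n+1$ channels for $n$ input variables.
We show that a two-layer convolutional KA network with $c$ input channels and a target-independent first layer needs exactly $2c+1$, whatever the size of the input.
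This holds over every nontrivial finite group and for infinite sequences, and one filter serves all sizes.
On the infinite lattice $\Z^k$ the answer is instead of order $2^kc$.
We also show that ordinary convolutional networks with $3\times3$ kernels and a bounded number of channels represent all continuous translation-invariant functions of $N\times N$ images at depth $O(N)$, which is the optimal order.
\end{abstract}

\maketitle

\section{Introduction}

The theory of weight sharing began with an averaging argument.
Minsky and Papert \cite{MP69} observed that once the features of a perceptron are closed under a finite group, an invariant predicate that it computes can also be computed with equal weights on related features.
Universality theorems for shallow convolutional networks still rest on this step \cite{Yar,Rav,PV}.
One takes a fully connected network and replaces each hidden neuron by the family of all its translates, that is, by a \emph{channel}.

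The theorem of Kolmogorov and Arnold (KA) \cite{Kol,Arn} represents every continuous function of $n$ variables with $2n+1$ hidden neurons.
After averaging, these become $2n+1$ channels.
For a gray $28\times28$ image this means $1569$ channels, and for an infinite sequence the argument gives nothing.
Convolutional and equivariant KA networks have been proposed as practical architectures \cite{KAN,ConvKAN,FSKAN}, but as far as we know the basic question about their size has remained open.
How many channels do they need, and must this number grow with the input?
For Deep Sets, the latent dimension is known to grow with the size of the set \cite{Wag,SNS}.

Our starting point is the stability theorem of Dzhenzher and Freedman \cite{DF}.
They show that one inner map remains usable after any of countably many re-parameterizations, because each of them imposes only countably many open dense conditions.
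Weight sharing is a demand of the same kind: one filter has to be used at every position and for every input size.
We follow their Baire category scheme, but arrange for the transformed copies of the filter to cooperate.

In the classical proof the inner functions are staircases, and a hidden neuron fails when one of its inputs falls into a gap between two steps.
If every tap of a filter has its own gaps, then a pixel can spoil only one position in one channel.
With three channels, two thirds of all hidden neurons survive, and the proof needs only a majority.
So $1569$ can be replaced by $3$.

Two further settings need more than this count.
On an infinite lattice there are infinitely many pixels that can spoil a neuron.
There we order the taps by amplitude, and a lower bound based on the Brunn--Minkowski inequality shows that the resulting loss is real.
With small kernels, information has to be gathered in stages, and the failures of one stage propagate to the next.
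There we use trigonometric interpolation as a translation-equivariant error-correcting code.

\section{Background and statements}

Write $I:=[0,1]$ and $\Z_N:=\Z/N\Z$.
Targets, inner functions and outer functions are real-valued and continuous, and their norms are sup-norms.
A property of points of a complete metric space is \emph{generic} if it holds on a countable intersection of open dense sets.

Let a group $G$ act on a set $P$ of input coordinates with $c$ orbits.
We consider two cases: $G$ and $P$ are finite, or $G=\Z^k$ and $P=G\times\{1,\ldots,c\}$.
For example, images with $c$ colors and circular padding correspond to $G=\Z_N^2$ and $P=G\times\{1,\ldots,c\}$.
A \emph{signal} is a point of $I^P$, which carries the product topology.
The translate of a signal $x$ by $s\in G$ is $x^s(p):=x(sp)$.

A \emph{filter with $m$ channels} is a family of functions $\phi_{q,p}\colon I\to\R$, where $1\leq q\leq m$ and $p\in P$, with $\sum_{q,p}\norm{\phi_{q,p}}<\infty$.
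This norm makes the filters a Banach space.
Put
\[
    \Phi_q(x):=\sum_{p\in P}\phi_{q,p}\bigl(x(p)\bigr).
\]
The hidden \emph{neuron} $(q,s)$ computes $\Phi_q(x^s)$.
We call the filter \emph{universal} if every $f\in C(I^P)$ can be written as
\begin{equation}\label{eq:rep}
    f(x)=\sum_{q=1}^m\sum_{s\in G}g_{q,s}\bigl(\Phi_q(x^s)\bigr),
    \qquad g_{q,s}\colon\R\to\R,\qquad \sum_{q,s}\norm{g_{q,s}}<\infty .
\end{equation}

This definition covers both usual tasks.
A continuous equivariant map $F\colon I^P\to\R^G$ has the form $F(x)(s)=f(x^s)$ with $f\in C(I^P)$.
So \eqref{eq:rep} says that $F$ is the composition of two convolutional KA layers:
\[
    z_q(s)=\sum_{p\in P}\phi_{q,p}\bigl(x(sp)\bigr),
    \qquad
    F(x)(s)=\sum_{q=1}^m\sum_{t\in G}g_{q,t}\bigl(z_q(st)\bigr).
\]
If $G$ is finite and $f$ is invariant, then averaging \eqref{eq:rep} over the translates of $x$ gives a network with global average pooling:
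\begin{equation}\label{eq:pool}
    f(x)=\frac1{\abs G}\sum_{s\in G}\sum_{q=1}^m g_q\bigl(z_q(s)\bigr),
    \qquad g_q:=\sum_{t\in G}g_{q,t}.
\end{equation}
After adding constants to the channels so that their ranges are disjoint, all $g_q$ can be replaced by one function $g$.

\begin{theorem}[proved in \S\ref{s:finite}]\label{t:finite}
Let a finite group $G$ act on a finite set $P$ with $c$ orbits.
Then a generic filter with $2c+1$ channels is universal.
If $c\geq2$, or if $G$ is nontrivial and acts freely, then no filter with fewer channels is universal.
\end{theorem}

The action on $P=G\times\{1,\ldots,c\}$ is free.
So the minimal number of channels for convolution over any nontrivial finite group is exactly $2c+1$.

Next let $\phi=(\phi_{q,t,i})$ be a filter on $\Z^k$, and let $\Lambda\subset\Z^k$ be a subgroup of finite index.
On $\Lambda$-periodic signals $\phi$ acts as the \emph{folded} filter $\phi^\Lambda$ on $\Z^k/\Lambda$, obtained by summing $\phi_{q,t,i}$ over $t$ in each coset.

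\begin{theorem}[proved in \S\ref{s:lattice}]\label{t:lattice}
Let $k,c\geq1$.
\begin{enumerate}[label=\textup{(\alph*)}]
    \item For a generic filter on $\Z^k$ with $2c+1$ channels, all the folded filters are universal.
    \item A generic filter on $\Z^k$ with $2^kc+1$ channels is itself universal.
\end{enumerate}
\end{theorem}

\begin{theorem}[proved in \S\ref{s:lower}]\label{t:lower}
A universal filter on $\Z^k$ has at least $2c+1$ channels, and more than $(2^{k-2}-1)c$ channels.
\end{theorem}

Thus the minimum is $2c+1$ on $\Z$, and it is of order $2^kc$ on $\Z^k$.
In particular, every continuous shift-equivariant map $I^\Z\to\R^\Z$ is exactly a two-layer convolutional KA network with three channels.
These maps are the two-sided version of the fading memory systems of Boyd and Chua \cite{BC}.

The network has to look in both directions of time, even when the target is causal.
Suppose that $\phi_{q,t}=0$ and $g_{q,t}=0$ for $t>0$, and let $f(x)=\sum_{j\geq1}2^{-j}x(-j)x(0)^j$.
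For $u$ in the unit sphere of $\R^{m+1}$ put $x(-j)=(1+u_j)/2$ for $1\leq j\leq m+1$, and set the earlier coordinates to zero.
Only the $m$ neurons $(q,0)$ see $x(0)$.
By the Borsuk--Ulam theorem, some pair $u,-u$ contributes equally to all of them.
The difference of the two outputs is then independent of $x(0)$.
The difference of the two values of $f$ is $\sum_{j=1}^{m+1}2^{-j}u_jx(0)^j$, whose distance from the constants is bounded below uniformly in $u$.
So causal networks with a bounded number of channels cannot even approximate $f$.

Finally we turn to small kernels.
An \emph{ordinary layer} on $\Z_N^k$ is a map $z\mapsto\sigma(w*z+b)$.
Here $w$ is a matrix-valued kernel supported in $\{-1,0,1\}^k$, the bias $b$ has one entry per channel, and $\sigma$ acts entrywise.

\begin{theorem}[proved in \S\ref{s:cnn}]\label{t:cnn}
There is a continuous $\sigma\colon\R\to\R$ with the following property.
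Let $k,c\geq1$, $N\geq2$, and $m:=2\cdot6^{k-1}c+1$.
Then there is a network $x\mapsto z(x)$ on $\Z_N^k$, consisting of $(2k-1)(N+1)$ ordinary layers with at most $3\cdot2^{k-1}mc$ channels each, such that every continuous translation-invariant $f\colon(I^c)^{\Z_N^k}\to\R$ has the form
\[
    f(x)=\frac1{N^k}\sum_{s\in\Z_N^k}\sum_{q=1}^m g\bigl(z_q(x)(s)\bigr)
\]
for some continuous $g\colon\R\to\R$.
For $k=2$ and $c=1$, it suffices to use $65$ channels.
\end{theorem}

For fixed $k$ the order of the depth is optimal, whatever the number of channels.
Indeed, with fewer than $(N-1)/2$ layers each summand ignores some pixel.
Then the alternating sum of the output over the vertices of the input cube is zero, whereas for the product of all coordinates it is $\pm1$.
For comparison, evaluating the symmetrized classical formula term by term with a bounded number of channels takes depth of order $N^{2k}$.

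One may trade exactness for an elementary activation.
By \cite[Theorem~6]{ZSY}, there is an explicit continuous activation for which networks of width $36$ and depth $5$ are dense in $C([a,b])$.
Substitute such networks, as pointwise layers, for $\sigma$ and $g$.
For fixed $k$ and $c$, this gives a fixed architecture with $O(1)$ channels and $O(N)$ parameters which approximates every continuous invariant function of the $cN^k$ inputs uniformly to any accuracy.

\section{Proof of Theorem~\ref{t:finite}}\label{s:finite}

We first put the category argument of \cite{Kah,Hed,DF} into a form that serves all our constructions.

Let $X$ be a compact metric space, $\Pi$ a complete metric space of parameters, and $V$ an at most countable set of neurons.
For each $v\in V$ let $\pi\mapsto\Psi_v^\pi$ be a continuous map $\Pi\to C(X)$.
Call $\pi$ \textbf{$(\delta,\beta)$-resolving} if there is a finite nonempty $A\subset V$, and for each $v\in A$ a finite family of nonempty subsets of $X$, the \textbf{cells} of $v$, such that
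\begin{enumerate}[label=(R\arabic*)]
    \item\label{r:small} every cell has diameter at most $\delta$;
    \item\label{r:sep} the images under $\Psi^\pi_v$ of different cells of $v$ have disjoint closures;
    \item\label{r:few} for each $x\in X$, at most $\beta\abs A$ neurons of $A$ are \textbf{bad at $x$}, meaning that none of their cells contains $x$.
\end{enumerate}

\begin{lemma}\label{l:baire}
Let $0\leq\beta<1/2$, and suppose that the $(\delta,\beta)$-resolving parameters are dense in $\Pi$ for every $\delta>0$.
Then for generic $\pi$, every $f\in C(X)$ equals $\sum_{v\in V}g_v\circ\Psi_v^\pi$ for some $g_v\colon\R\to\R$ with $\sum_v\norm{g_v}<\infty$.
\end{lemma}

\begin{proof}
Fix $\alpha>0$ with $\lambda:=2\beta+3\alpha<1$.
For $\norm f\leq1$ let $U_f$ be the set of $\pi$ for which there are finitely many functions $g_v$ with
\[
    \sum_v\norm{g_v}\leq1
    \qquad\text{and}\qquad
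    \Bigl\|f-\sum_vg_v\circ\Psi^\pi_v\Bigr\|<2\beta+2\alpha .
\]
This set is open, since each $g_v$ is uniformly continuous on bounded intervals.

To see that it is dense, choose $\delta$ so that $f$ varies by at most $\alpha$ on sets of diameter at most $\delta$.
Let $\pi$ be $(\delta,\beta)$-resolving, and pick a point in each cell.
On the closure of the image of a cell of $v$, define $\gamma_v$ to be the value of $f$ at the chosen point.
By \ref{r:sep} and the Tietze theorem, $\gamma_v$ extends to a continuous function $\R\to[-1,1]$.
The error $\abs{f(x)-\gamma_v(\Psi_v^\pi(x))}$ is at most $2$ if $v$ is bad at $x$, and at most $\alpha$ otherwise.
By \ref{r:few}, the functions $g_v:=\gamma_v/\abs A$ give a total error of at most $2\beta+\alpha$.
Hence $\pi\in U_f$.

Let $f_1,f_2,\ldots$ be dense in the unit ball of $C(X)$, and let $\pi\in\bigcap_jU_{f_j}$.
Given $f\neq0$, approximate $f/\norm f$ within $\alpha$ by some $f_j$ and rescale.
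This gives functions $g_v$ of total norm at most $\norm f$ which leave a remainder of norm at most $\lambda\norm f$.
Repeat with the remainder, and add up the successive functions $g_v$.
Their total norm is at most $\norm f/(1-\lambda)$, and the remainders tend to zero.
\end{proof}

\begin{lemma}\label{l:stairs}
Let $(\psi_e)_{e\in E}$ be a finite family of functions on a compact interval, let $Z$ be a finite subset of the interval, and let $\varepsilon,\delta>0$.
Then each $\psi_e$ can be changed by less than $\varepsilon$, and given finitely many disjoint closed subintervals of length at most $\delta$, its \textbf{steps}, so that
\begin{enumerate}[label=\textup{(S\arabic*)}]
    \item\label{s:indep} each $\psi_e$ is constant on each of its steps, and all these constants, over all $e$ and all steps, are rationally independent;
    \item\label{s:gaps} every point lies in a \textbf{gap} of $\psi_e$, that is, outside its steps, for at most one $e$;
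    \item\label{s:marks} for every $e$, the points of $Z$ lie in pairwise different steps of $\psi_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $e$ cut the interval into pieces of length at most $\delta$, each containing at most one point of $Z$, on which $\psi_e$ varies by less than $\varepsilon/4$.
Choose the cut points outside $Z$, and use no cut point for two different $e$.
Surround all cut points by open intervals whose closures are pairwise disjoint and miss $Z$ and the two endpoints.
These are the gaps.
On each step choose a constant within $\varepsilon/4$ of a value of $\psi_e$ on that step.
Rational independence excludes only countably many numbers at each choice.
Interpolate linearly across the gaps.
\end{proof}

We will use \ref{s:indep} in the following way: a sum containing one step value from each of several given functions determines all the steps involved.

\begin{proof}[Proof of Theorem~\ref{t:finite}]
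Let $m=2c+1$, and give $I^P$ the maximum metric.
Apply Lemma~\ref{l:stairs}, with $Z=\varnothing$, to all functions of an arbitrary filter.
Let $A$ consist of all $m\abs G$ neurons.
A cell of $(q,s)$ is obtained by choosing, for each $p\in P$, a step of $\phi_{q,p}$ in which $x(sp)$ must lie.
The cells have diameter at most $\delta$.
The neuron is constant on each cell, and by \ref{s:indep} these constants are distinct.

Fix $x$.
If $(q,s)$ is bad, then $x(sp)$ lies in a gap of $\phi_{q,p}$ for some $p$.
Charge this neuron to the coordinate $p':=sp$.
By \ref{s:gaps}, the value $x(p')$ determines $q$ and $p$.
The number of $s$ with $sp=p'$ is at most $\abs G/\abs{Gp'}$.
So the number of bad neurons is at most
\[
    \sum_{p'\in P}\frac{\abs G}{\abs{Gp'}}=c\abs G .
\]
Lemma~\ref{l:baire} now applies with $\beta=c/(2c+1)$.

For the lower bound we use Sternfeld's theorem \cite{Ste}:
\emph{if $n\geq2$ and $\Psi_1,\ldots,\Psi_r\in C(I^n)$ are such that every $f\in C(I^n)$ equals $\sum_jg_j\circ\Psi_j$ with continuous $g_j$, then $r\geq2n+1$.}
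Suppose that a filter with $m$ channels is universal.
If $G$ is nontrivial and acts freely, then $m\abs G\geq2c\abs G+1$, and so $m\geq2c+1$.
If $c\geq2$, restrict \eqref{eq:rep} to the signals that are constant on orbits.
They form a copy of $I^c$, every continuous function on which extends to $I^P$.
On this copy $x^s=x$, so there are at most $m$ different neurons, and again $m\geq2c+1$.
\end{proof}

\section{Proof of Theorem~\ref{t:lattice}}\label{s:lattice}

\begin{proof}[Proof of part \textup{(a)}]
Folding is a bounded linear surjection between Banach spaces, so it is continuous and open.
The preimage of an open dense set under such a map is open and dense.
By Theorem~\ref{t:finite}, the universality of $\phi^\Lambda$ is therefore a generic property of $\phi$.
There are only countably many subgroups $\Lambda$.
\end{proof}

For part (b) we make the taps decrease rapidly in one direction.
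A neuron can then read a window of the signal regardless of what happens beyond the window in that direction.

\begin{proof}[Proof of part \textup{(b)}]
Let $m=2^kc+1$, and fix $\beta$ with $2^{k-1}c/m<\beta<1/2$.
Fix a metric inducing the product topology on $I^P$.
Given $\delta>0$, we approximate an arbitrary filter by a $(\delta,\beta)$-resolving one.

After a small change, the filter vanishes outside a box $B:=\{-R,\ldots,R\}^k$.
Enlarge $R$ and choose $\delta'\in(0,1)$ so that two signals are within $\delta$ whenever their coordinates over $B$ differ by at most $\delta'$.
For a large integer $M$ put
\[
    Q:=\{0,\ldots,M-1\}^k,\qquad T:=Q+B,\qquad T_j:=\{t\in T: t_1\leq j\}\quad(R\leq j<R+M).
\]
Then $B\subset T_R$ and $T_{R+M-1}=T$.
Apply Lemma~\ref{l:stairs} to the finitely many functions $\phi_{q,t,i}$ with $t\in T$, using steps of length at most $\delta'$.
The other functions remain zero.

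A \emph{$j$-sum} of channel $q$ is a sum containing one step value of $\phi_{q,t,i}$ for each $t\in T_j$ and each $i$.
Let $d_j>0$ be the least distance between two different $j$-sums of the same channel.
For $j=R+1,\ldots,R+M-1$ in turn, multiply the functions with $t\in T_j\setminus T_{j-1}$ by a rational number in $(0,1]$.
Take this number so small that their norms add up to less than $d_l/(3M)$ for all $R\leq l<j$.
This is possible because $d_l$ depends only on the factors already chosen.
The rescaling preserves \ref{s:indep} and \ref{s:gaps}.
It also keeps the filter close to the given one, since the rescaled functions were approximations of zero.
As a result,
\begin{equation}\label{eq:tail}
    \sum_{t\notin T_j}\sum_{i}\norm{\phi_{q,t,i}}<\frac{d_j}3
    \qquad\text{for all $q$ and $j$.}
\end{equation}

Let $A$ consist of the $mM^k$ neurons $(q,-a)$ with $a\in Q$.
Such a neuron computes $\sum_{t,i}\phi_{q,t,i}(x_i(t-a))$.
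Put $j:=a_1+R$.
A cell of the neuron is obtained by choosing, for each $t\in T_j$ and each $i$, a step of $\phi_{q,t,i}$ in which $x_i(t-a)$ must lie.
Since $a+B\subset T_j$, a cell fixes the signal over $B$ up to $\delta'$.
This gives \ref{r:small}.
By \eqref{eq:tail}, on a cell the neuron stays within $d_j/3$ of the corresponding $j$-sum.
This gives \ref{r:sep}.

It remains to count the bad neurons.
If $a\in Q$ and $t\in T_{a_1+R}$, then the pixel $t-a$ lies in
\[
    [-M-R,\,R]\times[-M-R,\,M+R]^{k-1}.
\]
A value $x_i(p)$ lies in a gap of at most one function $\phi_{q,t,i}$, and then it can make only the neuron $(q,p-t)$ bad.
Hence the proportion of bad neurons is at most
\[
    \frac{c\,(M+2R+1)(2M+2R+1)^{k-1}}{mM^k}.
\]
This tends to $2^{k-1}c/m$ as $M\to\infty$.
So \ref{r:few} holds if $M$ was chosen large enough, and Lemma~\ref{l:baire} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{s:lower}

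We construct a signed measure on the signals which is almost invisible to every neuron.
Its sign is carried by a finite window, and each neuron receives two private pixels of noise that hide this sign from it.
In this section $\delta_a$ is a point mass, and the norm of a measure is its total variation.
The first lemma provides the noise, and the second provides the pixels.

\begin{lemma}\label{l:noise}
For each $\lambda>0$ there is an integer $J$ with the following property.
Let $h>0$ and $\Delta_1,\ldots,\Delta_J\in[0,h]$, and let $U$ be the uniform probability measure on $[0,h]$.
Then for some $\Delta\in[0,h]$,
\[
    \Bigl\|\,U*\frac{\delta_\Delta+\delta_0}2*\frac{\delta_{\Delta_1}-\delta_0}2*\cdots*\frac{\delta_{\Delta_J}-\delta_0}2\,\Bigr\|\leq\lambda .
\]
\end{lemma}

\begin{proof}
Choose $n$ with $2^{-n}\binom n{\lfloor n/2\rfloor}\leq\lambda/2$, and put $J:=n\lceil2n/\lambda\rceil$.
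Some $n$ of the numbers $\Delta_j$ lie in an interval of length $h\lambda/(2n)$.
Let $\Delta$ be one of them.
The factors belonging to the other $\Delta_j$ have norm at most $1$, so we may discard them.
Since $\norm{U*(\delta_a-\delta_b)/2}\leq\abs{a-b}/h$, replacing the $n$ remaining numbers by $\Delta$ changes the convolution by at most $\lambda/2$ in norm.
After this replacement, the norm is at most the sum of the absolute values of the coefficients of $2^{-n-1}(z+1)(z-1)^n$.
This sum is
\[
    2^{-n-1}\sum_j\Bigl|\binom nj-\binom n{j-1}\Bigr|=2^{-n}\binom n{\lfloor n/2\rfloor}\leq\frac\lambda2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:expand}
Let $0<\varepsilon<1$, let $J,L$ be positive integers with $4^kJ\leq\varepsilon L^k$, and put $W:=\{-L,\ldots,L\}^k$.
Given $\omega\colon\Z^k\to\R$, let $\theta(a)$ be the $J$-th smallest value of $\omega$ on $a+W$, counted with multiplicity.
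Let $A,E\subset\Z^k$ be finite and nonempty.
Suppose that $E$ contains a translate of $W-A$, and that it contains every $p$ such that $\omega(a+p)\geq\theta(a)$ for some $a\in A$.
Then $\abs E\geq(1-\varepsilon)2^{k-1}\abs A$.
\end{lemma}

\begin{proof}
Since $\abs E\geq\abs{W-A}=\abs{A+W}$, we may assume that $\abs{A+W}\leq2^k\abs A$.
Put $C:=\{0,1\}^k$, and let $t(a)$ be a point of $a+C$ at which $\omega$ is smallest.
Call $a\in A$ \emph{low} if $\omega(t(a))<\theta(a)$.

Tile $\Z^k$ by cubes with $L^k$ points.
A tile meeting $A$ lies in $A+W$, so at most $2^k\abs A/L^k$ tiles meet $A$.
Among the low points of a given tile, take $a$ with the largest $\omega(t(a))$.
For every low $a'$ in this tile, $t(a')$ lies in $a+W$ and satisfies $\omega(t(a'))<\theta(a)$.
There are fewer than $J$ such points, and each of them equals $t(a')$ for at most $2^k$ points $a'$.
So the total number of low points is at most $4^kJ\abs A/L^k\leq\varepsilon\abs A$.

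Let $B$ be the set of points of $A$ that are not low.
If $a,b\in B$ and $\omega(t(b))\geq\omega(t(a))$, then $\omega\geq\theta(a)$ on $b+C$, and so $b-a+C\subset E$.
In the opposite case $a-b+C\subset E$, which means that $b-a+C\subset\mathbf1-E$, where $\mathbf 1=(1,\ldots,1)$.
Thus $2\abs E\geq\abs{B-B+C}$.
The last number is the volume of $(B+[0,1]^k)+(-B+[0,1]^k)$.
By the Brunn--Minkowski inequality it is at least $2^k\abs B\geq2^k(1-\varepsilon)\abs A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $\phi$ be universal with $m$ channels.
Then every folded filter $\phi^\Lambda$ is universal: extend a target from the $\Lambda$-periodic signals by the Tietze theorem, apply \eqref{eq:rep}, and sum the functions $g_{q,s}$ over each coset.
Taking $\Lambda$ of index $2$, we get $m\geq2c+1$ from Theorem~\ref{t:finite}.

By the open mapping theorem there is $K$ such that every $f$ has a representation \eqref{eq:rep} with $\sum\norm{g_{q,s}}\leq K\norm f$.
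Integrate it against a signed measure $\nu$ and take the supremum over $\norm f\leq1$.
This gives
\begin{equation}\label{eq:dual}
    \norm\nu\leq K\sup_v\norm{\nu_v},
\end{equation}
where $\nu_v$ is the image of $\nu$ under the neuron $v$.
Suppose that $k\geq3$ and $m\leq m_0c$, where $m_0:=2^{k-2}-1$.
For any $\lambda>0$ we will find $\nu$ with $\norm\nu=1$ and all $\norm{\nu_v}\leq\lambda$, contradicting \eqref{eq:dual}.

It is enough to construct such a measure for an arbitrary filter with $c=1$ and at most $m_0$ channels.
Indeed, in general we split the channels into $c$ groups of size at most $m_0$.
On the $i$-th input channel we take the measure constructed for the functions $\phi_{q,t,i}$ with $q$ in the $i$-th group, and we let $\nu$ be the product of these $c$ measures.
Neurons are additive, so each $\nu_v$ is a convolution of $c$ measures of norm at most $1$, one of which has norm at most $\lambda$.

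So let $c=1$ and $m\leq m_0$.
We index the neurons by $(q,a)$, where $a=-s$, so that $(q,a)$ computes $\sum_p\phi_{q,a+p}(x(p))$.
Let $\omega_q(t)$ be the length of the interval $\phi_{q,t}(I)$.
It tends to zero as $t\to\infty$.
Take $J$ from Lemma~\ref{l:noise}, and take $\varepsilon\in(0,1)$ with $(1-\varepsilon)^22^{k-2}\geq m_0$.
Take $L$ and $W$ as in Lemma~\ref{l:expand}, so large that $W$ has more points than each of those supports of the $\omega_q$ which are finite.
Define $\theta_q$ from $\omega_q$ as in that lemma.

Call $(q,a)$ \emph{live} if $\omega_q>0$ on $a+W$.
If channel $q$ has a live neuron, then the support of $\omega_q$ is infinite and contains a translate of $W$.
Fix a finite subset $D_q$ of this support which contains a translate of $W$ and has at least $\abs W/\varepsilon$ points.
The family $(\phi_{q,t})$ is summable, hence equicontinuous.
So there are $u\neq u'$ in $I$ such that, for all these $q$ and all $t$,
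\begin{equation}\label{eq:close}
    \abs{\phi_{q,t}(u)-\phi_{q,t}(u')}\leq\min_{D_q}\omega_q .
\end{equation}

For a live neuron put
\[
    E(q,a):=\{p: a+p\in D_q\ \text{ or }\ \omega_q(a+p)\geq\theta_q(a)\}.
\]
This set is finite, since $\theta_q(a)>0$.
Among any $r\geq1$ live neurons, at least $r/m_0$ belong to one channel $q$.
By Lemma~\ref{l:expand}, the union $E$ of their sets has at least $(1-\varepsilon)2^{k-1}r/m_0$ points.
Also $\abs E\geq\abs{D_q}\geq\abs W/\varepsilon$.
Hence
\[
    \abs{E\setminus W}\geq(1-\varepsilon)^22^{k-1}r/m_0\geq2r .
\]
Hall's marriage theorem holds for infinite families of finite sets \cite{Hall}.
Applied to two copies of each set $E(q,a)\setminus W$, it assigns to every live neuron two pixels of this set, with no pixel assigned twice.

Consider a live neuron $(q,a)$ and the $J$ points $t\in a+W$ with the smallest $\omega_q(t)$.
Let $\Delta_1,\ldots,\Delta_J$ be the corresponding numbers $\abs{\phi_{q,t}(u)-\phi_{q,t}(u')}$, and let $h$ be their maximum.
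We have $h\leq\theta_q(a)$.
Together with \eqref{eq:close}, this gives $\omega_q(a+p)\geq h$ for both assigned pixels $p$.
If $h>0$, take $\Delta$ and $U$ from Lemma~\ref{l:noise}.
Give the two pixels probability measures whose images under their functions $\phi_{q,a+p}$ are translates of $U$ and of $(\delta_\Delta+\delta_0)/2$, respectively.
Such measures exist because each range is an interval of length at least $h$, and taking the least preimage is a Borel right inverse.

Give each pixel of $W$ the measure $(\delta_u-\delta_{u'})/2$, and give all pixels not yet treated the measure $\delta_0$.
Let $\nu$ be the product of the measures of all pixels, so that $\norm\nu=1$.
If a neuron is not live, or if its $h$ is zero, then some pixel of $W$ contributes a zero factor to the convolution $\nu_v$.
Otherwise, up to sign and translation, $\nu_v$ is the convolution of the measure in Lemma~\ref{l:noise} with a measure of norm at most $1$.
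In both cases $\norm{\nu_v}\leq\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{t:cnn}}\label{s:cnn}

We gather the image along one direction at a time.
Some of the lines will be read incorrectly, so we first add redundancy.

Let $H:=\frac12\Z/N\Z$, a set of $2N$ points containing $\Z_N$.
For $u\colon\Z_N\to\R$ put
\[
    \tilde u(y):=\sum_{t\in\Z_N}u(t)D(y-t),
    \qquad
    D(y):=\frac1N\sum_{\abs l\leq N/2}\kappa_l\cos\frac{2\pi ly}N,
\]
where $\kappa_l=1/2$ if $\abs l=N/2$, and $\kappa_l=1$ otherwise.
Then $\tilde u$ is a trigonometric polynomial of degree at most $N/2$ which agrees with $u$ on $\Z_N$.
If $u\neq0$, it has at most $N$ zeros in a period.
There are finitely many subsets of $H$, so there is a constant $K$, depending only on $N$, such that
\begin{equation}\label{eq:code}
    \max_{\Z_N}\abs u\leq K\max_S\abs{\tilde u}
    \qquad\text{for all $u$ and all $S\subset H$ with $\abs S>N$.}
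\end{equation}

Put $Y_j:=\Z_N^j\times H^{k-j}$, and let $e_1,\ldots,e_k$ be the coordinate vectors.
Interpolating a signal $x$ in the directions $2,\ldots,k$ gives $\tilde x\colon Y_1\to\R^c$.
The \emph{nodes of stage $j$} are the pairs $(q,y)$ with $1\leq q\leq m$ and $y\in Y_j$.
Their values are
\begin{equation}\label{eq:stages}
\begin{aligned}
    z^1_q(y)&:=\sum_{t\in\Z_N}\sum_{i=1}^c\psi^1_{q,t,i}\bigl(\tilde x_i(y+te_1)\bigr),\\
    z^j_q(y)&:=\sum_{t\in H}\psi^j_{q,t}\bigl(z^{j-1}_q(y+te_j)\bigr)\qquad(2\leq j\leq k).
\end{aligned}
\end{equation}
For $j\geq2$, a node of stage $j$ has $2N$ parents, and a node of stage $j-1$ has $N$ children.
We take the functions $\psi$ from $C(\R)$ with the topology of uniform convergence on compact sets.
This parameter space is completely metrizable, and each node, viewed as an element of $C(I^P)$, depends continuously on the parameters.

\begin{lemma}\label{l:stages}
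Let $m=2\cdot6^{k-1}c+1$.
For generic $\psi$, every continuous function of $x$ is a sum of continuous univariate functions of the values $z_q^k(s)$, where $1\leq q\leq m$ and $s\in\Z_N^k$.
\end{lemma}

\begin{proof}
We verify the hypothesis of Lemma~\ref{l:baire}, with $A$ the set of nodes of stage $k$.
Given $\delta>0$ and a neighborhood of some $\psi$, apply Lemma~\ref{l:stairs} to the stages one after another.
At stage $1$ use steps of length at most $\delta_1:=\delta/K^{k-1}$.
Let $Z_j$ be the finite set of all sums obtained in stage $j$ of \eqref{eq:stages} by replacing each summand with one of its step values.
At stage $j\geq2$ use $Z=Z_{j-1}$.
Each time, work on an interval containing $Z$ and all possible arguments, and extend the new functions by constants outside it.
If the intervals are large and the changes are small, we stay in the given neighborhood.

Fix $x$.
Call a node \emph{steady} if each argument in its sum lies in a step of the function applied to it.
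The value of a steady node of stage $j$ lies in $Z_j$.
Call a node \emph{good} if it is steady and, when $j\geq2$, fewer than $N/2$ of its parents fail to be good.
Let $b_j$ be the number of nodes of stage $j$ that are not good.

By \ref{s:gaps}, each argument makes at most one node unsteady.
So $b_1\leq c\abs{Y_1}=2^{k-1}cN^k$.
For $j\geq2$, by \ref{s:marks} only an unsteady parent can lie in a gap, so at most $b_{j-1}$ nodes of stage $j$ are unsteady.
The number of nodes with at least $N/2$ parents that are not good is at most $Nb_{j-1}/(N/2)=2b_{j-1}$.
Hence $b_j\leq3b_{j-1}$, and
\begin{equation}\label{eq:count}
    b_k\leq6^{k-1}cN^k .
\end{equation}

Now suppose that a node $(q,y)$ of stage $j$ is good for two signals $x,x'$ and has the same value for both.
We claim that
\begin{equation}\label{eq:slab}
    \abs{\tilde x_i-\tilde x'_i}\leq K^{j-1}\delta_1
    \quad\text{on}\quad\Z_N^j\times\{(y_{j+1},\ldots,y_k)\},
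    \quad\text{for all $i$.}
\end{equation}
By \ref{s:indep}, each argument of the node lies in the same step for $x$ and for $x'$.
For $j=1$ this proves the claim.
Let $j\geq2$.
More than $N$ parents are good for both signals.
The two values of such a parent belong to $Z_{j-1}$ and lie in one step, so they are equal by \ref{s:marks}.
By induction, the difference $\tilde x_i-\tilde x_i'$ is at most $K^{j-2}\delta_1$ in absolute value on $\Z_N^{j-1}\times\{(h,y_{j+1},\ldots,y_k)\}$, for more than $N$ points $h\in H$.
As a function of the $j$-th coordinate, this difference is the interpolant of its values on $\Z_N$.
So \eqref{eq:code} gives \eqref{eq:slab}.

For a node of stage $k$, divide the signals for which it is good into cells according to its value.
There are finitely many cells, and \ref{r:sep} holds by definition.
Condition \ref{r:small} is \eqref{eq:slab} with $j=k$.
By \eqref{eq:count}, condition \ref{r:few} holds with $\beta=6^{k-1}c/m<1/2$.
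\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cnn}]
Take $\psi$ from Lemma~\ref{l:stages}.
The map $x\mapsto z^k$ commutes with translations.
Add constants to its $m$ channels so that their ranges are disjoint.
Averaging as in \eqref{eq:pool} then gives the required formula for every invariant $f$.
It remains to compute $z^k$ by ordinary layers.

Regard a function on $Y_j$ as $2^{k-j}$ channels on $\Z_N^k$, one for each offset in $\{0,\frac12\}^{k-j}$.
Then each of the $k-1$ interpolations, and each of the $k$ stages, has the form
\[
    z'_r(s)=\sum_{t=0}^{N-1}\ \sum_{i:(r,i)\in\mathcal E}\chi_{r,t,i}\bigl(z_i(s+te_j)\bigr),
\]
where $\mathcal E$ is a set of pairs consisting of an output channel and an input channel.
The numbers of input channels, of output channels, and of pairs are each at most $2^{k-1}mc$.

For the moment allow each channel of each layer its own activation.
We compute $z'$ in $N+1$ layers.
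They carry a copy of $z$, a channel $v_{r,i}$ for each pair in $\mathcal E$, and an accumulator $a_r$ for each output channel.
Initially $v$ and $a$ are zero.
Layer number $l$ uses the values of the preceding layer to set
\[
    v_{r,i}(s)\leftarrow\chi_{r,N-l,i}\bigl(z_i(s)\bigr)\quad(l\leq N),
    \qquad
    a_r(s)\leftarrow a_r(s+e_j)+\sum_iv_{r,i}(s).
\]
The term created in layer $l$ enters the accumulator in layer $l+1$ and is then shifted $N-l$ times.
So $a=z'$ after layer $N+1$, and the other channels can be dropped.
In total we use $(2k-1)(N+1)$ layers, each with at most $3\cdot2^{k-1}mc$ channels.
For $k=2$ and $c=1$ we have $m=13$, and the three blocks use $5$, $54$ and $65$ channels.

Finally, each activation is evaluated only on a compact interval, and over all $k,c,N$ there are countably many activations.
As in \cite{MaP}, use the biases to move these intervals to a locally finite family of disjoint intervals.
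Define $\sigma$ on each of them by the corresponding translated activation, and extend it continuously to $\R$.
\end{proof}

\section{Related work and positioning}

The category proof of KA goes back to Kahane \cite{Kah} and Hedberg \cite{Hed}.
Its use for countably many transformed copies of one inner map is taken from \cite{DF}; see \cite{Dzh} for a continuation concerning translations of the hidden layer.
Those papers do not consider sharing a filter between positions.
The closest results on networks with symmetry are of three kinds.
\begin{itemize}
    \item The constructions in \cite{Yar,Rav,PV} give approximation at bounded depth, at the cost of a channel for each neuron of a fully connected network.
    \item Narrow convolutional networks are universal approximators in several senses \cite{Zhou,LSL,HK}, with depth growing as the error decreases.
    \item Symmetric versions of KA networks and of the KA theorem appear in \cite{ConvKAN,FSKAN,Ale}, and the shifted grids of the KA proof are applied to permutation-invariant approximation in \cite{Sie}.
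    To our knowledge, none of these gives a two-layer representation with a number of channels independent of the input size.
\end{itemize}

Several ingredients come from other fields.
The principle that translates of one generic observable can replace many observables is familiar from embedding theorems in dynamics \cite{Tak,Lin}.
Those theorems give injectivity, which is weaker than the additive representation \eqref{eq:rep}.
The dual condition \eqref{eq:dual} is Sternfeld's uniform separation of measures \cite{Ste}.
The passage from Brunn--Minkowski to lattice sumsets by adding $\{0,1\}^k$ is as in Green and Tao \cite{GT}.
Protecting a computation with polynomial codes in separate directions follows the spirit of \cite{Spi}.

Our bounds leave two questions open.

\begin{question}
Is $2^kc+1$ the exact minimum on $\Z^k$ for $k\geq2$?
More generally, which countable groups admit a universal filter with finitely many channels?
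\end{question}

\begin{question}
For $k\geq2$, can all continuous equivariant image-to-image maps be represented with kernels supported in $\{-1,0,1\}^k$, a bounded number of channels, and depth $O(N)$, if the activations may depend on the target?
\end{question}

\section{Conclusions}

In the KA representation, convolutional weight sharing costs almost no neurons.
For $n=c\abs G$ inputs, the shared hidden layer has $2n+\abs G$ neurons.
This is the smallest multiple of $\abs G$ that is at least $2n+1$.
The count changes on infinite lattices, because a box of neurons is exposed to a larger box of pixels.
Theorem~\ref{t:lower} shows that no choice of filter removes this effect.

As in the classical theorem, our functions are only continuous, and we make no claim about learning them or evaluating them with limited precision.
Also, the lower bounds in Theorems~\ref{t:finite} and~\ref{t:lower} concern filters chosen before the target.

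Both constructions depend on different taps having different gaps.
A convolutional KA layer achieves this directly, since each tap has its own function.
An ordinary network achieves it by treating the taps in successive layers.
A shallow network with long linear convolutions has neither option, which suggests a last question.

\begin{question}
Can networks on $\Z_N$ with linear kernels of unrestricted support and arbitrary continuous activations represent every continuous invariant function, with both the depth and the number of channels bounded independently of $N$?
\end{question}

\end{document}
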